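# DUAL REGULARIZATIONS THAT GUARANTEE EQUILIBRIA IN MULTI-LEADER SINGLE-FOLLOWER MARKETS WITH APPLICATION TO ENERGY NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When strategic agents are paid the multipliers of a linear program, the resulting equilibrium problem with equilibrium constraints may have no solution. We determine which convex regularizations of the follower's dual problem remove this defect. For leaders with convex costs who buy or sell quantities of norm at most $K$, a regularization yields a pure equilibrium in every market if and only if its value function is quasi-self-concordant with constant $2/K$. In particular, no finite nonnegative penalty gives this guarantee when prices are capped. A Tikhonov term combined with an interior-point barrier does give it, on every DC network, once the product of the two weights is at least $K^2/4$. The equilibrium is unique if the product exceeds a quarter of the sum of the squared sizes. Existence extends to single-unit leaders who bid both price and quantity. For quantity offers and $n$ prices with joint norm at most $L$, a suitable barrier has duality gap at most $KL\sqrt{n+1}/2$. In the worst case, no measurable price rule that guarantees equilibria improves on this by more than an absolute constant factor.

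**Key words.** equilibrium problems with equilibrium constraints; multi-leader single-follower games; dual regularization; self-concordance; energy markets.

**AMS subject classifications.** 90C33, 91A10, 91A65, 90C51

## 1. Introduction.

In an energy market, agents make offers knowing that an independent system operator (ISO) will solve a linear program and pay them its multipliers. The natural model is an equilibrium problem with equilibrium constraints (EPEC), with the agents as leaders and the ISO as the only follower. Multipliers jump when the optimal basis changes, so the leaders' problems are not convex. A pure equilibrium may not exist, and a stationary point returned by a solver may not be an equilibrium.

Luna, Sagastizábal, Filiberti, Gabriel and Solodov [14] proposed adding a convex penalty to the follower's dual problem. They proved that, for fixed bids, the regularized multipliers approach those of minimal norm, and they observed that the regularized EPEC behaves better numerically. They left open whether regularization helps equilibria to exist [14, §3.2].

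We answer this question for leaders who offer quantities, and extend the positive part of the answer to the bids of price and quantity used in [14]. The *size* of a leader is the largest norm of a vector it can inject or withdraw. Costs are convex, and the follower satisfies a regularity assumption that holds for every connected DC network with positive line limits. There are three main results.

1. **A characterization.** A convex regularization guarantees an equilibrium for all buyers and sellers of size at most $K$ exactly when the Hessian of its value function changes by a factor of at most $e^{2t/K}$ over a distance $t$ (Theorem 3.1). Smoothness is part of the conclusion. The finite penalties of [14] fail this test whenever prices have a cap or a floor, whatever the weight of the penalty and however small the leaders (Corollary 3.4).

2. **A scheme that passes the test.** Add to the dual a Tikhonov term with weight $\beta$ and a self-concordant barrier with weight $\tau$. For leaders of sizes $K_i$, an equilibrium exists if $4\tau\beta\ge\max_iK_i^2$, and every stationary point is then an equilibrium. If $4\tau\beta>\sum_iK_i^2$, the EPEC is a strictly monotone variational inequality and has one solution (Theorem 4.2). Neither threshold depends on the network. The existence threshold also applies to single-unit generators and consumers who bid price and quantity (Theorem 4.4).

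3. **The cost of existence.** If the follower has $n$ prices with joint norm at most $L$, the scheme can be tuned to have duality gap at most $KL\sqrt{n+1}/2$. For one explicit follower, every convex regularization that guarantees equilibria has gap at least $KL\sqrt n/(2e)$. Every Borel price rule that guarantees them has a gap at least of the same order (Theorem 5.1).

The parameters therefore cannot be driven to zero in a fixed market without losing the guarantee. They can, however, be negligible relative to a large market. In that regime the *equilibrium* prices converge to the competitive price of minimal norm (Theorem 5.2).

The paper proceeds as follows. Section 2 gives the model and discusses earlier work. Section 3 proves the characterization. Section 4 studies the barrier scheme, and Section 5 measures its effect on prices. Some remarks close the paper.

## 2. On markets with a linear follower.

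Norms are Euclidean unless indicated, $[t]^+=\max\{t,0\}$, and $V^*$ is the conjugate of $V$. Standard facts of convex analysis are taken from [19].

### 2.1. The setting.

There are $n$ commodities, for instance energy at different buses and times. Given the net demand $r\in\mathbb R^n$ left by the leaders, the follower solves

$$V(r):=\min\{c^\top y:\ y\in\mathbb R^m_+,\ By=b+P^\top r\}.\tag{2.1}$$

In dual form,

$$V(r)=\sup_{\mu\in D}\,(b+P^\top r)^\top\mu,\qquad D:=\{\mu:B^\top\mu\le c\},\tag{2.2}$$

and the price vector is $\pi=P\mu$. The following conditions hold throughout.

**Assumption 2.1** (Conditions on the follower). *The matrix $P$ has full row rank, and $B^\top\mu<c$ for some $\mu$. No nonzero recession direction $\delta$ of $D$ satisfies both $P\delta=0$ and $b^\top\delta\ge0$.*

A single bus with a balance constraint corresponds to $m=0$, $P=1$, $b=0$. For a connected DC network with distribution factors $T$ and line limits $\kappa>0$, the constraints are $\mathbf 1^\top r=0$ and $y=(\kappa-Tr,\kappa+Tr)\ge0$. The assumption holds in both cases.

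Leader $i\in\{1,\dots,N\}$ chooses a net injection $x^i$ in a nonempty compact convex set $X_i\subset\mathbb R^n$. It has a convex cost $C_i:\mathbb R^n\to\mathbb R$ and earns

$$\pi^\top x^i-C_i(x^i).$$

Its size is $K_i:=\max_{X_i}\|\cdot\|$. A leader may own plants at several buses, operate storage, or consume. A *market* consists of finitely many leaders and a demand $d\in\mathbb R^n$, and its net demand is $r=d-\sum_ix^i$. This is the general EPEC of [14, (3.4)], specialized to leaders who act on the right-hand side and are paid the multipliers.

### 2.2. Price rules and equilibria.

A *price rule* assigns a nonempty set $\mathcal P(r)\subset\mathbb R^n$ to each net demand $r$.

**Definition 2.2** (Equilibrium). *Let $x^i\in X_i$, $r=d-\sum_ix^i$ and $\pi\in\mathcal P(r)$. The pair $(x,\pi)$ is an equilibrium if, for every $i$ and $z\in X_i$, some $\pi'\in\mathcal P(r+x^i-z)$ satisfies*

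$$\pi'^\top z-C_i(z)\le\pi^\top x^i-C_i(x^i).$$

*The rule guarantees equilibria at size $K$ if every market with $\max_iK_i\le K$ has an equilibrium.*

For a single-valued rule this is a pure Nash equilibrium. For a set-valued rule it includes the equilibria of every selection, such as the one of minimal norm. Our negative results therefore do not depend on how ties are broken.

Given a convex function $h$, possibly taking the value $+\infty$, the regularized dual problem is

$$W(r):=\sup_{\mu\in D}\ \{(b+P^\top r)^\top\mu-h(\mu)\}.\tag{2.3}$$

The function $W$ is convex, and each solution $\mu$ gives a price $P\mu\in\partial W(r)$. The associated rule is $\partial W$. If $W(r)=+\infty$, a market with $d=r$ and inactive leaders has no price at all. Hence only a finite $W$ can guarantee equilibria.

### 2.3. On related models and existence results.

Pure equilibria can fail to exist when leaders anticipate congestion, even with two buses [2]; see also [11, 22]. Positive results need special structure, such as conditions on the line capacities [7], a quasi-potential [12], or quadratic data with an explicit follower response [9]. Another route is to let the ISO move simultaneously with the producers [4, 5], which removes the hierarchy. For a recent penalty reformulation and further references, see [10].

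Concavity of revenue is the classical sufficient condition for a Cournot equilibrium. The closest converse is due to Novshek [16]. For one commodity, and without requiring convex costs, he showed that a violation of his marginal revenue condition can be turned into a family of firms with no equilibrium. We borrow this idea of designing firms to exploit a violation. Quartieri [17] studies necessary and sufficient conditions for unique equilibria in classes of single-commodity oligopolies. Theorem 3.1 concerns many commodities, convex costs, and prices that may be set-valued.

Self-concordant barriers are due to Nesterov and Nemirovskii [15], and quasi-self-concordance to Bach [1]. It is known that a self-concordant function with bounded Hessian is quasi-self-concordant [21]; Lemma 4.1(ii) adapts that observation to our scheme. Barrier and Tikhonov terms were combined in [3] to smooth solution mappings of parametric programs. Here the combination is used to make the leaders' problems convex.

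## 3. Characterizing the regularizations that guarantee equilibria.

**Theorem 3.1** (Characterization). *Let $W:\mathbb R^n\to\mathbb R$ be convex and let $K>0$. The following are equivalent.*

*(i) The rule $\partial W$ guarantees equilibria at size $K$.*

*(ii) $W$ is differentiable and, for every $r$, the revenue $x\mapsto x^\top\nabla W(r-x)$ is concave on $\{\|x\|\le K\}$.*

*(iii) $W$ is twice continuously differentiable and*

$$\nabla^2W(r')\preceq e^{2\|r'-r\|/K}\,\nabla^2W(r)\quad\text{for all }r,r'.$$

*The equivalence persists if (i) is required only for leaders with linear costs whose sets $X_i$ are segments.*

For $W$ of class $C^3$, Gronwall's inequality shows that (iii) is equivalent to

$$|\nabla^3W(r)[u,v,v]|\le\frac2K\,\|u\|\;v^\top\nabla^2W(r)v\quad\text{for all }r,u,v.\tag{3.1}$$

This is quasi-self-concordance with constant $2/K$.

The difficult implication is (i)⇒(ii), because a game may have equilibria far from the region where revenue fails to be concave. We shall construct markets whose equilibria are forced into any such region.

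### 3.1. Two auxiliary markets.

The first market has one seller and one buyer, both with large margins. Near an equilibrium the price cannot be steep, since one of them would then gain by trading slightly less.

**Lemma 3.2** (One seller and one buyer). *Let $A>0$, $x,y\in[0,K]$ and $p\in[-A,A]$. Let $\Sigma(t)\subset[-A,A]$ for $|t|\le K$. Suppose that*

- *for each $x'\in[0,K]$, some $p'\in\Sigma(x-x')$ satisfies $x'(3A+p')\le x(3A+p)$;*
- *for each $y'\in[0,K]$, some $p'\in\Sigma(y'-y)$ satisfies $y'(3A-p')\le y(3A-p)$.*

*Then $x,y\ge K/2$, and the following hold.*

*(i) For $0\le t\le K/2$, we have $\inf\Sigma(t)\le p+8At/K$ and $\sup\Sigma(-t)\ge p-8At/K$.*

*(ii) For $0\le t\le K-x$, we have $\inf\Sigma(-t)\le p-2At/K$.*

*Proof.* The choice $x'=K$ gives $2AK\le4Ax$, and the same argument applies to $y$. The choices $x'=x-t$ and $y'=y-t$ give, respectively,

$$x(p'-p)\le t(3A+p')\le4At,\qquad y(p-p')\le t(3A-p')\le4At.$$

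This proves (i). The choice $x'=x+t$ gives $x(p'-p)\le-t(3A+p')\le-2At$, which proves (ii). ∎

The second market uses many traders to hold the net demand at a chosen point. Given $r_0$ and a unit vector $v$, put $w(s):=W(r_0+sv)$, so that $\partial w(s)=v^\top\partial W(r_0+sv)$. Call $(r_0,v)$ *exposed* if, for some $p_0$, the function $w(s)-p_0s$ has $s=0$ as its only minimizer.

**Lemma 3.3** (Pinning the net demand). *Assume Theorem 3.1(i) for segments and linear costs, and let $(r_0,v)$ be exposed. Take finitely many numbers $c_i$ and compact segments $\{u^i+tv:t\in T_i\}$ contained in $\{\|x\|\le K\}$. Then there are $t_i\in T_i$ and $\pi\in\partial W(r_0)$ with the following property. For every $i$ and $t\in T_i$, some $\pi'\in\partial W(r_0+(t_i-t)v)$ satisfies*

$$\pi'^\top(u^i+tv)-c_it\le\pi^\top(u^i+t_iv)-c_it_i.$$

*Proof.* Regard each segment as a leader with marginal cost $c_i$. Add $J$ traders, each choosing $\theta_jv$ with $|\theta_j|\le K$ at cost $p_0\theta_j$. Set $d=r_0+\sum_iu^i$. This market has an equilibrium $(t_i^J,\theta_j^J,\pi^J)$. Its net demand is $r_0+s_Jv$, where

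$$s_J=-\sum_it_i^J-\sum_j\theta_j^J.$$

We claim that $s_J\to0$. Suppose that $s_J\ge\varepsilon$ for infinitely many $J$, where $0<\varepsilon\le K$, and consider only these $J$. Since $(r_0,v)$ is exposed, there is $\delta>0$ such that all subgradients of $w$ on $[\varepsilon/2,\infty)$ are at least $p_0+\delta$.

Each trader can secure a zero profit, so all $\theta_j^J$ are nonnegative. Moreover,

$$s_J+\sum_j\theta_j^J\le M:=\sum_i\max_{t\in T_i}|t|.$$

Thus $s_J$ and $\pi^J$ are bounded, and some trader has $\theta_j^J\le M/J$. The profit of that trader tends to zero. By switching to $\theta_j=\varepsilon/2$, it would leave $s\ge\varepsilon/2$ and earn at least $\delta\varepsilon/2$ at every admissible price. This contradicts equilibrium for large $J$. The case $s_J\le-\varepsilon$ is symmetric, and the claim follows.

Pass to a subsequence along which $t_i^J\to t_i$ and $\pi^J\to\pi$. The mapping $\partial W$ is locally bounded and has a closed graph. Hence $\pi\in\partial W(r_0)$, and for each fixed $i$ and $t$ the equilibrium inequality passes to the limit along a further subsequence. ∎

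### 3.2. Proof of Theorem 3.1.

Let $W_\varepsilon$ denote the convolution of $W$ with a smooth probability density supported in the ball of radius $\varepsilon$.

**(ii)⇒(i).** A differentiable convex function has a continuous gradient. The profits are therefore continuous, and each is concave in the leader's own variable. A game with compact convex strategy sets and continuous payoffs, each quasiconcave in its player's own variable, has a pure equilibrium [6].

**(i)⇒(ii), first step: the price is single-valued and locally Lipschitz.** Let $\Omega$ be an open ball. Let $A>0$ bound the norms of the subgradients of $W$ within distance $K$ of $\Omega$, and set $\Lambda=8A/K$.

Take an exposed pair $(r_0,v)$ with $r_0\in\Omega$. Apply Lemma 3.3 with $u^1=u^2=0$ and

$$T_1=[0,K],\quad c_1=-3A,\qquad T_2=[-K,0],\quad c_2=3A.$$

Its conclusion is the hypothesis of Lemma 3.2, with $x=t_1$, $y=-t_2$, $p=v^\top\pi$ and $\Sigma=\partial w$. In terms of one-sided derivatives, we obtain

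$$w'_-(t)-w'_+(-t')\le\Lambda(t+t')\qquad\text{for }t,t'\in(0,K/2].\tag{3.2}$$

Letting $t,t'\downarrow0$ shows that $w$ is differentiable at $0$. A kink along a line always gives an exposed pair, so there are no kinks in $\Omega$. Being convex, $W$ is continuously differentiable there.

Now let $r$ and $r'=r+\ell v$ lie in $\Omega$, with $0<\ell\le K/2$. The function $s\mapsto v^\top\nabla W(r+sv)$ is continuous and nondecreasing, so it takes only countably many values more than once. If it is not constant on $[0,\ell]$, some point of $(0,\ell)$ therefore gives an exposed pair, and (3.2) applies at that point. In either case,

$$0\le(\nabla W(r')-\nabla W(r))^\top(r'-r)\le\Lambda\|r'-r\|^2.$$

It follows that $0\preceq\nabla^2W_\varepsilon\preceq\Lambda I$ on any compact subset of $\Omega$, for small $\varepsilon$. The average $Z$ of this Hessian along a segment satisfies $Z^2\preceq\Lambda Z$. Letting $\varepsilon\downarrow0$ yields

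$$\|\nabla W(r')-\nabla W(r)\|^2\le\Lambda\,(\nabla W(r')-\nabla W(r))^\top(r'-r)\quad\text{for all }r,r'\in\Omega.\tag{3.3}$$

Since $\Omega$ was arbitrary, $\nabla W$ is locally Lipschitz.

**(i)⇒(ii), second step: the revenue is concave.** Fix $r$, $u$ and a unit vector $v$ such that the interval $T=\{t:\|u+tv\|\le K\}$ has interior points. It suffices to prove that

$$R(t):=(u+tv)^\top\nabla W(r-tv)$$

is concave on $T$.

Let $G$ be the set of interior points of $T$ at which $t\mapsto\nabla W(r-tv)$ has a nonzero derivative. Take $\bar t\in G$, write that derivative as $-\zeta$, and put $r_0=r-\bar tv$. By (3.3), $v^\top\zeta>0$, so $(r_0,v)$ is exposed.

Apply Lemma 3.3 to the single segment $\{u+tv:t\in T\}$, with

$$c_1=R'(\bar t)=v^\top\nabla W(r_0)-(u+\bar tv)^\top\zeta.$$

It gives a point $t_1$ that maximizes over $T$ the function

$$f(t)=(u+tv)^\top\nabla W(r_0+(t_1-t)v)-c_1t.$$

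This function is differentiable at $t_1$, with $f'(t_1)=(\bar t-t_1)\,v^\top\zeta$. Optimality requires $f'(t_1)(\bar t-t_1)\le0$, which forces $t_1=\bar t$. Then $f(t)=R(t)-c_1t$, so $\bar t$ is a *global* maximizer of $R(t)-c_1t$ on $T$.

Let $\hat R$ be the least concave majorant of $R$ on $T$. The closed set $\{R=\hat R\}$ contains the endpoints of $T$, and we have just shown that it contains $G$. Suppose its complement has a component $(t',t'')$. On this interval the Lipschitz map $t\mapsto\nabla W(r-tv)$ has zero derivative almost everywhere, so it is constant. Thus $R$ is affine on $[t',t'']$ and equals the chord of $\hat R$ there. Replacing $\hat R$ by this chord gives a smaller concave majorant, a contradiction. Hence $R=\hat R$.

**(ii)⇔(iii).** Suppose first that $W$ is smooth. The second derivative of the revenue at $x$ in the direction $v$ is

$$-2v^\top\nabla^2W(r-x)v+\nabla^3W(r-x)[x,v,v].$$

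Since $r$ is arbitrary and $x$ ranges over a ball centered at the origin, (ii) is equivalent to (3.1), and hence to (iii).

In general, each of (ii) and (iii) is inherited by $W_\varepsilon$. If $W$ satisfies (iii), then $W_\varepsilon$ satisfies (ii), and so does $W$ in the limit.

If $W$ satisfies (ii), then $W_\varepsilon$ satisfies (iii). For unit vectors $v$, integration gives

$$v^\top\nabla^2W_\varepsilon(r)v\le\frac{e^2}{K}\,v^\top\big(\nabla W_\varepsilon(r+Kv)-\nabla W_\varepsilon(r)\big).$$

The Hessians are therefore locally bounded, uniformly for $\varepsilon\le1$. By (3.1), so are the third derivatives. By the Arzelà–Ascoli theorem, the Hessians converge locally uniformly along a sequence $\varepsilon\downarrow0$. Thus $W$ is of class $C^2$ and satisfies (iii). ∎

### 3.3. Finite penalties.

The penalties considered in [14] are convex, nonnegative and finite everywhere.

**Corollary 3.4** (Failure of finite penalties). *Let $h$ in (2.3) be convex, nonnegative and finite. Suppose that one of the following holds:*

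*(a) $P(D)\ne\mathbb R^n$, as happens when some price has a cap or a floor;*

*(b) $h(\mu)=h_0(P\mu)$, and (2.1) is feasible for more than one net demand.*

*Then there is no $K>0$ at which the regularization guarantees equilibria.*

*Proof.* Otherwise $W$ is finite and satisfies Theorem 3.1(iii). Given $\pi\in P(D)$, the problem

$$\min\{h(\mu)-b^\top\mu:\ \mu\in D,\ P\mu=\pi\}$$

has a solution $\mu$, by Assumption 2.1 and $h\ge0$. Its constraints are polyhedral and its objective is finite, so the equation $P\mu=\pi$ has a multiplier $r$. Then $\mu$ solves (2.3) at $r$, and $\nabla W(r)=\pi$. The range of $\nabla W$ thus contains $P(D)$, which has interior points.

By (iii), the kernel of $\nabla^2W$ is the same everywhere. For $v$ in this kernel, $v^\top\nabla W$ is constant. Hence the kernel is trivial and $\nabla W$ is injective.

In case (a), take $\pi$ on the boundary of the polyhedron $P(D)$, with outer normal $v\ne0$. The corresponding $\mu$ solves (2.3) at both $r$ and $r+v$, contradicting injectivity.

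In case (b), infinitely many net demands are feasible, while $D$ has finitely many faces. So two distinct net demands $r_1,r_2$ share a solution $\mu$ of (2.2). For $s\in\partial h_0(P\mu)$, this $\mu$ solves (2.3) at both $r_1+s$ and $r_2+s$. This again contradicts injectivity. ∎

## 4. Regularizing with a barrier.

Corollary 3.4 suggests that the penalty should grow without bound at the boundary of $D$.

### 4.1. Dual and primal formulations.

In this section $D$ may be any closed convex set with nonempty interior, provided the rank and recession conditions of Assumption 2.1 hold. The function $V$ is then defined by the supremum in (2.2).

A *$\nu$-self-concordant barrier* for $D$ is a convex $C^3$ function $F$ on $\operatorname{int}D$ that tends to $+\infty$ at the boundary and satisfies

$$|\nabla^3F[a,a,a]|\le2(a^\top\nabla^2Fa)^{3/2},\qquad(a^\top\nabla F)^2\le\nu\,a^\top\nabla^2Fa.$$

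We use the following facts from [15].

- $|\nabla^3F[a_1,a_2,a_3]|\le2\prod_{k=1}^3(a_k^\top\nabla^2Fa_k)^{1/2}$.
- $\nabla F(\mu)^\top(\mu'-\mu)\le\nu$ for $\mu\in\operatorname{int}D$ and $\mu'\in D$.
- The kernel of $\nabla^2F(\mu)$ lies in the lineality space of $D$.
- A sum of such barriers is a self-concordant barrier for the intersection of their sets, if that intersection has interior points.

For the polyhedron in (2.2), one may take $F(\mu)=-\sum_j\log(c-B^\top\mu)_j$, with $\nu=m$.

Given $\beta,\tau>0$, the regularized dual problem is

$$W(r)=\max_{\mu}\ \Big\{(b+P^\top r)^\top\mu-\frac\beta2\|P\mu\|^2-\tau F(\mu)\Big\}.\tag{4.1}$$

With $\pi=P\mu$, its optimality condition is

$$\tau\nabla F(\mu)=b+P^\top(r-\beta\pi).\tag{4.2}$$

For the logarithmic barrier, put $y_j=\tau/(c-B^\top\mu)_j$. Then (4.2) reads $By+\beta P^\top\pi=b+P^\top r$. The ISO thus draws on a reserve $\beta\pi$, as in [14], and stops on the central path at the parameter $\tau$.

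**Lemma 4.1** (Properties of the regularized follower). *Problem (4.1) has a unique solution for every $r$. The function $W$ is of class $C^3$, and $\pi=\nabla W(r)$. Writing $\|v\|_r^2=v^\top\nabla^2W(r)v$, the following hold.*

*(i) $0\prec\nabla^2W(r)\preceq I/\beta$.*

*(ii) $|\nabla^3W(r)[u,v,z]|\le(\tau\beta)^{-1/2}\,\|u\|\,\|v\|_r\|z\|_r$.*

*(iii) $V(r-\beta\pi)+V^*(\pi)-\pi^\top(r-\beta\pi)\le\nu\tau$.*

*Proof.* By the recession condition, $\frac\beta2\|P\mu\|^2-(b+P^\top r)^\top\mu$ grows at least linearly on $D$. The function $-F$ grows at most logarithmically, because $e^{-F/\nu}$ is concave (if $\nu=0$, then $F$ is constant). Hence a maximizer exists in $\operatorname{int}D$.

Put $Q=\tau\nabla^2F(\mu)$ and $Z=Q+\beta P^\top P$. If $Z\delta=0$, then $P\delta=0$ and both $\pm\delta$ are recession directions of $D$, so $\delta=0$. Thus $Z\succ0$. The maximizer is unique and, by the implicit function theorem, is a $C^2$ function of $r$.

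Write $\hat u=Z^{-1}P^\top u$. Differentiating (4.2) gives

$$\nabla^2W=PZ^{-1}P^\top\succ0,\qquad\nabla^3W[u,v,z]=-\tau\nabla^3F[\hat u,\hat v,\hat z].$$

Since $P\hat u=\nabla^2W\,u$, we have

$$0\le\hat u^\top Q\hat u=u^\top\nabla^2W\,u-\beta\|\nabla^2W\,u\|^2\le\min\Big\{\|u\|_r^2,\ \frac{\|u\|^2}{4\beta}\Big\}.\tag{4.3}$$

The left inequality proves (i). Self-concordance gives

$$|\nabla^3W[u,v,z]|\le2\tau^{-1/2}(\hat u^\top Q\hat u)^{1/2}(\hat v^\top Q\hat v)^{1/2}(\hat z^\top Q\hat z)^{1/2}.$$

Use the second term of the minimum in (4.3) for $u$, and the first for $v$ and $z$. This proves (ii).

Finally, by (4.2),

$$V(r-\beta\pi)=\sup_{\mu'\in D}\tau\nabla F(\mu)^\top\mu'\le b^\top\mu+\pi^\top(r-\beta\pi)+\nu\tau.$$

Formula (2.2) implies $V^*(\pi)\le-b^\top\mu$, and (iii) follows. ∎

### 4.2. Existence and uniqueness.

From now on, $H:=\sum_iK_i^2$.

**Theorem 4.2** (Equilibria of the regularized EPEC). *Consider any market in which prices are given by (4.1).*

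*(i) If $4\tau\beta\ge\max_iK_i^2$, each leader's problem is convex and an equilibrium exists. The equilibria are exactly the solutions of*

$$0\in G_i(x)+\partial C_i(x^i)+\mathcal N_{X_i}(x^i),\qquad i=1,\dots,N,\tag{4.4}$$

*where $G_i(x)=\nabla^2W(r)x^i-\nabla W(r)$, $r=d-\sum_jx^j$, and $\mathcal N$ denotes the normal cone.*

*(ii) If $4\tau\beta>H$, the operator $G=(G_i)_i$ is strictly monotone on $\prod_iX_i$, and the equilibrium is unique.*

*Proof.* Lemma 4.1(ii) gives (3.1) with $K=2\sqrt{\tau\beta}$. Theorem 3.1 then yields convexity and existence, and (4.4) collects the optimality conditions of the convex problems.

For (ii), we use Rosen's monotonicity argument [20]. Take $\xi=(\xi^i)_i\ne0$, and put $\sigma=\sum_i\xi^i$ and $S=(\sum_i\|\xi^i\|_r^2)^{1/2}>0$. By Lemma 4.1(ii) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\xi^\top G'(x)\xi&=\|\sigma\|_r^2+S^2-\sum_i\nabla^3W(r)[x^i,\sigma,\xi^i]\\&\ge\|\sigma\|_r^2+S^2-\sqrt{H/(\tau\beta)}\;\|\sigma\|_r\,S.\end{aligned}$$

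The last expression is positive because $\sqrt{H/(\tau\beta)}<2$. Hence $G$ is strictly monotone, and (4.4) has at most one solution. ∎

**Remark 4.3** (On the threshold). The existence threshold is sharp up to the factor $64/27$. Take $n=1$, $P=1$, $b=0$ and $D=[0,L]$, with the logarithmic barrier. Then $|W'''|/W''=\tau|F'''|/(\beta+\tau F'')^2$. At $\mu^2=\tau/(3\beta)$, this ratio tends to $3\sqrt3/(8\sqrt{\tau\beta})$ as $L\to\infty$. By Theorem 3.1, if $4\tau\beta<\frac{27}{64}K^2$ and $L$ is large, some market with sizes at most $K$ has no equilibrium. □

### 4.3. Back to bids of price and quantity.

We now use the bid sets of [14, (2.2)]. Leader $i$ has one unit, with marginal cost $\varphi_i$ and capacity $K_i$, and submits

$$(p_i,g_i)\in[\varphi_i,p_i^{\max}]\times[0,K_i].$$

If dispatched at level $l_i$, it injects $l_ia_i$ and earns $(a_i^\top\pi-\varphi_i)l_i$, where $a_i\in\mathbb R^n$ is a unit vector. For a generator, $a_i$ is the coordinate vector of its bus. For a consumer, $a_i$ is the negative of that vector and $-\varphi_i$ is its valuation.

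The ISO minimizes $p^\top l+V(d-\sum_jl_ja_j)$ over $0\le l\le g$. Applying (4.1) to the dual of this problem gives

$$\begin{aligned}\max_{\mu,\lambda}\ \ &(b+P^\top d)^\top\mu-\frac\beta2\|P\mu\|^2-\tau F(\mu)\\&+\sum_{j:\,g_j>0}\big[-g_j\lambda_j+\tau\log\lambda_j+\tau\log(\lambda_j+p_j-a_j^\top P\mu)\big].\end{aligned}\tag{4.5}$$

The dispatch is $l_j=\tau/(\lambda_j+p_j-a_j^\top\pi)$ if $g_j>0$, and $l_j=0$ otherwise. The quadratic term acts on the prices, whereas the energy model of [14] penalizes the rents $\lambda$.

**Theorem 4.4** (Existence for the energy EPEC). *If $4\tau\beta\ge\max_iK_i^2$, the game among single-unit bidders cleared by (4.5) has a pure Nash equilibrium.*

*Proof.* We first check that Lemma 4.1 applies to the follower enlarged by any collection of bids with $g_j>0$. The rank and interior conditions are clear. A recession direction $(\delta,\delta')$ has $\delta'\ge0$. If $P\delta=0$ and $b^\top\delta-g^\top\delta'\ge0$, then $b^\top\delta\ge0$. This gives $\delta=0$, and then $\delta'=0$.

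The optimality conditions of (4.5) give

$$\pi=\nabla W\Big(d-\sum_jl_ja_j\Big),\qquad a_j^\top\pi-p_j=\frac{\tau}{g_j-l_j}-\frac\tau{l_j},\quad0<l_j<g_j\quad\text{if }g_j>0.\tag{4.6}$$

Equivalently, $l_j=\theta_jg_j$, where $\theta\in(0,1)^N$ is the unique minimizer of

$$\sum_j\big[p_jg_j\theta_j-\tau\log\theta_j-\tau\log(1-\theta_j)\big]+W\Big(d-\sum_j\theta_jg_ja_j\Big).$$

Apart from the logarithms, this function is jointly continuous in the bids and in $\theta\in[0,1]^N$. The minimizers therefore stay in a compact subset of $(0,1)^N$ and depend continuously on the bids. So do the profits, including at bids with $g_j=0$.

Fix the bids of the rivals of leader $i$. Let $W_i$ be the value function (4.1) of the follower enlarged by those bids. The optimality conditions in $\mu$ and in $(\lambda_j)_{j\ne i}$ say that

$$\pi=\nabla W_i(d-l_ia_i).\tag{4.7}$$

The function $\varrho(l)=a_i^\top\nabla W_i(d-la_i)$ is nonincreasing. The profit of leader $i$ is $l_i(\varrho(l_i)-\varphi_i)$, so it depends on the leader's own bid only through $l_i$. By Lemma 4.1(ii) and Theorem 3.1, it is concave in $l_i\in[0,K_i]$.

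For $g_i>0$, the dispatch $l_i(p_i,g_i)$ is the root in $(0,g_i)$ of

$$l\mapsto p_i+\frac\tau{g_i-l}-\frac\tau l-\varrho(l).$$

This expression is strictly increasing in $l$ and $p_i$, and decreasing in $g_i$. Hence $l_i(p_i,g_i)$ is nonincreasing in $p_i$ and nondecreasing in $g_i$.

Consider the restricted game in which every leader bids $p_i=\varphi_i$. Each profit is a concave function of a monotone function of $g_i$, so it is quasiconcave in $g_i$. The restricted game has an equilibrium by [6].

Any unrestricted deviation gives a dispatch in $[0,l_i(\varphi_i,K_i)]$. By continuity, the same dispatch, and thus the same profit, is obtained by some bid $(\varphi_i,g_i)$. No such deviation is profitable. ∎

## 5. Putting the scheme in perspective.

### 5.1. The least possible duality gap.

We return to quantity offers and suppose that $V$ is finite and $L$-Lipschitz. This is the case when shortages and surpluses can be settled at finite penalties. The ISO can then dispatch by the exact program (2.1) and use (4.1) only to set prices.

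We measure the error of a single-valued rule $\pi(\cdot)$ by its *duality gap*

$$\Gamma(\pi):=\sup_{r}\ \{V(r)+V^*(\pi(r))-\pi(r)^\top r\}.$$

The expression in braces vanishes exactly when $\pi(r)$ is an exact price for (2.1). It is the opportunity cost that the price imposes on the resources run by the follower, called uplift in [8].

**Theorem 5.1** (The cost of guaranteeing existence). *Let $K,L>0$.*

*(i) If $V$ is finite and $L$-Lipschitz, the scheme (4.1) with $\beta=K\sqrt\nu/L$ and $\tau=KL/(4\sqrt\nu)$ guarantees equilibria at size $K$, and*

$$\Gamma(\nabla W)\le\tfrac12KL\sqrt\nu.$$

*The dual representation of $V$ and the barrier can be chosen so that $\nu\le\min\{m,n+1\}$.*

*(ii) Let $V(r)=(L/\sqrt n)\|r\|_1$. If $W$ is finite and convex and $\partial W$ guarantees equilibria at size $K$, then*

$$\Gamma(\nabla W)\ge\frac{KL\sqrt n}{2e}.$$

*(iii) For the same $V$, let $\pi:\mathbb R^n\to\mathbb R^n$ be any Borel rule. If every market with two leaders, linear costs and sizes at most $K$ has an equilibrium, then*

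$$\Gamma(\pi)\ge\frac{KL\sqrt n}{24576}.$$

*Proof.* (i) Since $4\tau\beta=K^2$, Theorem 4.2 gives existence. Let $\pi=\nabla W(r)$. By Lemma 4.1(iii) and the inequality $V(r)\le V(r-\beta\pi)+\beta L\|\pi\|$,

$$V(r)+V^*(\pi)-\pi^\top r\le\nu\tau+\beta(L\|\pi\|-\|\pi\|^2)\le\nu\tau+\frac{\beta L^2}4=\tfrac12KL\sqrt\nu.$$

The logarithmic barrier has $\nu=m$. Alternatively, write

$$V(r)=\max\{r^\top\pi-t:\ (\pi,t)\in\operatorname{epi}V^*\}.$$

The domain $P(D)$ of $V^*$ is bounded and has interior points. So this representation satisfies the conditions of §4.1, and $\operatorname{epi}V^*$ contains no line. Every closed convex subset of $\mathbb R^{n+1}$ with nonempty interior and no line has an $(n+1)$-self-concordant barrier [13].

For (ii) and (iii), put $a=L/\sqrt n$. Then $V^*$ is the indicator function of $[-a,a]^n$. We may assume that all prices lie in this cube, since otherwise $\Gamma=\infty$. The gap at $r$ is

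$$\sum_{k=1}^n\big(a|r_k|-r_k\pi_k(r)\big).$$

Fix $k$ and all coordinates of $r$ except $s=r_k$. Write $p(s)=\pi_k(r)$ and $\gamma(s)=a|s|-sp(s)\ge0$.

(ii) Put $\rho=K/2$. Theorem 3.1 gives $p'\ge0$ and $p'(s\pm\rho)\ge p'(s)/e$. Hence $\int_{|s|>\rho}p'\ge e^{-1}\int_{\mathbb R}p'$, and so

$$p(\rho)-p(-\rho)\le(1-e^{-1})\int_{\mathbb R}p'\le2a(1-e^{-1}).$$

The mean of $\gamma(\rho)$ and $\gamma(-\rho)$ is therefore at least $a\rho/e$. Averaging the gap over $r\in\{-\rho,\rho\}^n$ gives $\Gamma\ge na\rho/e$, which is the claim.

(iii) Choose units in which $a=K=1$. Let $d_k=0$, and let the other coordinates of $d$ be those fixed above. In commodity $k$, place a seller of $x\in[0,1]$ with profit $x(3+p)$ and a buyer of $y\in[0,1]$ with profit $y(3-p)$.

Take an equilibrium and put $s_*=y-x$. Lemma 3.2 applies with $A=1$ and $\Sigma(t)=\{p(s_*+t)\}$, so $|s_*|\le1/2$. Exchanging the two leaders and replacing $p(s)$ by $-p(-s)$ if necessary, we may assume $s_*\ge0$. There are three cases.

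- Suppose $s_*\ge1/16$. Since $s_*\le1-x$, Lemma 3.2(ii) gives $p(s)\le1-2(s_*-s)$ on $[0,s_*]$. The integral of $\gamma$ over this interval is at least $s_*^3/3\ge1/12288$.

- Suppose $s_*<1/16$ and $p(s_*)\ge0$. Lemma 3.2(i) gives $p(s)\ge-\frac12-8|s|$ on $[-1/16,0]$. There $\gamma(s)\ge|s|(\frac12-8|s|)$, whose integral is $1/3072$.

- Suppose $s_*<1/16$ and $p(s_*)<0$. Lemma 3.2(i) gives $\gamma(s_*+t)\ge t(1-8t)$ for $t\in[0,1/8]$, whose integral is $1/384$.

In the original units, the mean of $\gamma$ over $[-K,K]$ is thus at least $aK/24576$. This holds on every line in every coordinate direction. By Fubini's theorem, the mean gap over $[-K,K]^n$ is at least $naK/24576$. ∎

The barrier of [13] need not be easy to evaluate. For the follower in (ii) and (iii), the logarithmic barrier has $\nu=2n$ and already attains the optimal order.

### 5.2. Equilibrium prices in large markets.

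It is classical that small agents gain little by departing from price taking [18]. For our scheme this principle has an explicit form. Define

$$\Pi_i(\pi):=\max_{z\in X_i}\{\pi^\top z-C_i(z)\},\qquad\Phi(\pi):=\pi^\top d-V^*(\pi)-\sum_i\Pi_i(\pi).$$

For the bidders of §4.3, take $X_i=[0,K_i]a_i$, $C_i(z)=\varphi_ia_i^\top z$ and $x^i=l_ia_i$. The maximizers of $\Phi$ are the *competitive prices*. Let $\pi_\beta$ maximize $\Phi-\frac\beta2\|\cdot\|^2$. This is the Tikhonov-regularized price under truthful bidding.

**Theorem 5.2** (Behavior of equilibrium prices). *Put $\nu'=\nu$ for quantity offers priced by (4.1), and $\nu'=\nu+N$ for bids cleared by (4.5).*

*(i) Every equilibrium price $\pi$ satisfies*

$$\|\pi-\pi_\beta\|^2\le\frac{2H+\nu'\tau\beta}{\beta^2}.$$

*(ii) Suppose competitive prices exist, and let $K=\max_iK_i>0$. Form the $k$th replica by taking $k$ copies of each leader and multiplying $b$ and $d$ by $k$, with $D$ and $F$ unchanged. Choose parameters with*

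$$\beta_k/\sqrt k\to\infty,\qquad\beta_k/k\to0,\qquad4\tau_k\beta_k=K^2.$$

*Then every replica has an equilibrium, and every sequence of equilibrium prices converges to the competitive price of minimal norm.*

*Proof.* We first bound $\varepsilon_i:=\Pi_i(\pi)-\pi^\top x^i+C_i(x^i)$.

With quantity offers, a deviation moves the price by at most $2K_i/\beta$, by Lemma 4.1(i). Since no deviation is profitable, $\varepsilon_i\le2K_i^2/\beta$.

With bids, consider the deviation to $(\varphi_i,K_i)$. Let $l'$ be the resulting dispatch and $\omega=a_i^\top\pi'-\varphi_i$ the resulting margin. By (4.6), $\omega(K_i-l')\le\tau$ and $\omega l'\ge-\tau$, so $\omega l'\ge K_i[\omega]^+-\tau$. By (4.7) and Lemma 4.1(i), $\|\pi'-\pi\|\le K_i/\beta$. Hence $\varepsilon_i\le K_i^2/\beta+\tau$.

Put $S=V(r-\beta\pi)+\sum_iC_i(x^i)$ and $E=2H/\beta+\nu'\tau$. The definitions of $V^*$ and $\Pi_i$ give

$$\Phi(\pi_\beta)\le S+\beta\pi^\top\pi_\beta.$$

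Lemma 4.1(iii) and the bounds on $\varepsilon_i$ give

$$\Phi(\pi)\ge S+\beta\|\pi\|^2-E.$$

Optimality of $\pi_\beta$ gives $\Phi(\pi)\le\Phi(\pi_\beta)+\beta\pi_\beta^\top(\pi-\pi_\beta)$. Together these three inequalities yield $\beta\|\pi-\pi_\beta\|^2\le E$, which is (i).

For (ii), existence follows from Theorems 4.2 and 4.4. In the $k$th replica, $\Phi$ becomes $k\Phi$. By (i), every equilibrium price is within $O(\sqrt k/\beta_k)$ of the point $\pi_{\beta_k/k}$ of the original market.

Let $\pi^\circ$ be the maximizer of $\Phi$ of minimal norm. The definition of $\pi_\beta$ gives $\|\pi_\beta\|\le\|\pi^\circ\|$ and $\Phi(\pi_\beta)\ge\Phi(\pi^\circ)-\frac\beta2\|\pi^\circ\|^2$. Since $\Phi$ is upper semicontinuous, $\pi_\beta\to\pi^\circ$ as $\beta\downarrow0$. This last step is the usual Tikhonov argument, as in [14, Theorem 3.3]. ∎

For quantity offers, the same proof allows $\tau_k\beta_k=kH$, with $H$ taken from the original market. Each replica then has exactly one equilibrium, by Theorem 4.2(ii).

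## Concluding Remarks.

For buyers and sellers of bounded size who offer quantities, a convex dual regularization guarantees equilibria exactly when its value function is quasi-self-concordant at the scale of the leaders. A Tikhonov term bounds the slope of the price, and a barrier then bounds the relative rate at which that slope changes. With a suitable barrier, the resulting worst-case duality gap has the smallest possible order.

The negative results concern guarantees over all markets with quantity offers, and their proofs use both buyers and sellers. They do not rule out equilibria in a particular market, such as those solved numerically in [14]. For bids of price and quantity, we proved existence only for single-unit leaders, and we did not prove uniqueness. The case of owners of several units whose price bids cannot fall below cost remains open.

## References.

[1] F. Bach. "Self-concordant analysis for logistic regression". In: *Electronic Journal of Statistics* 4 (2010), pp. 384–414.

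[2] S. Borenstein, J. Bushnell, and S. Stoft. "The competitive effects of transmission capacity in a deregulated electricity industry". In: *RAND Journal of Economics* 31 (2000), pp. 294–325.

[3] P. Borges, C. Sagastizábal, and M. Solodov. "A regularized smoothing method for fully parameterized convex problems with applications to convex and nonconvex two-stage stochastic programming". In: *Mathematical Programming* 189 (2021), pp. 117–149.

[4] D. Cai, S. Bose, and A. Wierman. *On the role of a market maker in networked Cournot competition*. arXiv:1701.08896.

[5] G. Como, F. Fagnani, L. Massai, and M. Vanelli. *Equilibria in network-constrained markets with a system operator*. arXiv:2501.00191.

[6] G. Debreu. "A social equilibrium existence theorem". In: *Proceedings of the National Academy of Sciences* 38 (1952), pp. 886–893.

[7] A. Downward, G. Zakeri, and A. B. Philpott. "On Cournot equilibria in electricity transmission networks". In: *Operations Research* 58 (2010), pp. 1194–1209.

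[8] P. R. Gribik, W. W. Hogan, and S. L. Pope. *Market-clearing electricity prices and energy uplift*. Working paper, Harvard University, 2007.

[9] M. Herty, S. Steffensen, and A. Thünen. *Solving quadratic multi-leader-follower games by smoothing the follower's best response*. arXiv:1808.07941.

[10] A. Hori, T. Okuno, and E. H. Fukuda. *A regularized Nikaido–Isoda function approach to multi-leader–follower games*. arXiv:2606.20013.

[11] X. Hu and D. Ralph. "Using EPECs to model bilevel games in restructured electricity markets with locational prices". In: *Operations Research* 55 (2007), pp. 809–827.

[12] A. A. Kulkarni and U. V. Shanbhag. "An existence result for hierarchical Stackelberg v/s Stackelberg games". In: *IEEE Transactions on Automatic Control* 60 (2015), pp. 3379–3384.

[13] Y. T. Lee and M.-C. Yue. "Universal barrier is $n$-self-concordant". In: *Mathematics of Operations Research* 46 (2021), pp. 1129–1148.

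[14] J. P. Luna, C. Sagastizábal, J. Filiberti, S. A. Gabriel, and M. V. Solodov. "Regularized equilibrium problems with equilibrium constraints with application to energy markets". In: *SIAM Journal on Optimization* 33 (2023).

[15] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[16] W. Novshek. "On the existence of Cournot equilibrium". In: *Review of Economic Studies* 52 (1985), pp. 85–98.

[17] F. Quartieri. *Necessary and sufficient conditions for the existence of a unique Cournot equilibrium*. Doctoral thesis, University of Siena, 2008.

[18] D. J. Roberts and A. Postlewaite. "The incentives for price-taking behavior in large exchange economies". In: *Econometrica* 44 (1976), pp. 115–127.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] J. B. Rosen. "Existence and uniqueness of equilibrium points for concave $n$-person games". In: *Econometrica* 33 (1965), pp. 520–534.

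[21] T. Sun and Q. Tran-Dinh. "Generalized self-concordant functions: a recipe for Newton-type methods". In: *Mathematical Programming* 178 (2019), pp. 145–213.

[22] W. Tang and R. Jain. *A Nash equilibrium need not exist in the locational marginal pricing mechanism*. arXiv:1310.4282.
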